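# “A One-Sided Story”: Orientability Determines the Best Rate for Integrated Eigenvectors under Jumps and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrated eigenvector of a stochastic volatility matrix is defined only after a sign has been assigned to the eigenvector of every matrix. We determine the statistical cost of this assignment in the model of Chen (2024): fixed dimension, Itô semimartingale volatility, finite-variation price jumps and conditionally independent noise. Consider a proper eigenspace that is separated from the rest of the spectrum on an open set $D$ of volatility matrices. Allow any Borel rule that selects an orthonormal basis as a function of the current matrix. The best polynomial rate available in every $D$-valued model is $n^{-1/4}$ if the eigenspace is orientable over $D$, and $n^{-1/8}$ if it is not. In the second case a single model defeats every rule and every estimator, even when its law is known. In the first case a stable central limit theorem holds even if no continuous basis exists. In particular, simplicity of the eigenvalue alone does not support the rates close to $n^{-1/5}$ stated by Chen for integrated eigenvectors.

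**Keywords:** principal component analysis; integrated eigenvectors; microstructure noise; jumps; lower bounds; orientability.

## 1. Introduction

Principal component analysis (PCA) of high-frequency data summarizes a moving covariance structure by time averages. Its targets have the form
$$S(g)=\int_0^1 g(c_t)\,dt, \tag{1.1}$$
where $c_t$ is the $d\times d$ volatility matrix.

Jacod and Rosenbaum [2] developed inference on (1.1) for smooth $g$ without noise, and Aït-Sahalia and Xiu [3] built realized PCA on this approach. Noisy data are treated in [1, 4, 5]. Chen [1] obtains the rate $n^{-1/4}$ for smooth $g$ under jumps and noise. Proposition 4 of [1] states a central limit theorem (CLT) for an integrated eigenvector at rate $n^{-(1/4-\delta/2)}$, where $1/10<\delta<1/2$. Its only spectral hypothesis is that the eigenvalue stays simple. It is natural to ask whether this rate can be improved to $n^{-1/4}$.

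The answer depends on topology. If the principal axes of a matrix are turned through half a revolution, the matrix returns to itself and the eigenvector returns reversed. The eigenlines along this loop form a Möbius band, so every sign rule is discontinuous somewhere on it. One might hope to place the discontinuity where it does no harm. We show that this is not always possible, and that reversal of orientation is the only topological obstruction that affects the rate.

Our results hold under the assumptions of [1], for rules that depend on the current matrix only.

- **Lower bound.** For every smooth loop of positive definite matrices we construct one model on that loop. In it, estimating (1.1) at a rate $n^{-r}$ with $r>1/8$ forces a bounded Borel $g$ to agree almost everywhere on the loop with a continuous function (Theorem 1).
- **Upper bounds.** For a separated eigenspace of any dimension, a rule based on generic reference vectors attains $n^{-1/8}$. If the eigenspace is orientable, a modified rule admits a CLT at rate $n^{-1/4}$ (Theorem 2).
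- **Dichotomy.** The best exponent available in all models with a given open state space is exactly $1/4$ or $1/8$, according to orientability (Theorem 3).

The sign reversal is classical [6], and Ellis [7] studies how topology forces discontinuities in data-analytic procedures. Our question is what such a discontinuity costs after integration along a latent path.

The closest statistical work concerns occupation times. Li, Todorov and Tauchen [8] obtain nearly the rate $n^{-1/4}$ for an indicator $g$ when price and volatility are continuous and there is no noise. Christensen, Thyrsgaard and Veliyev [9] treat noisy data. Our $n^{-1/8}$ upper bound uses the idea of [8] of controlling the time spent near the discontinuity.

The parametric barrier $n^{-1/4}$ under noise is due to Gloter and Jacod [10]. The exponent $1/8$ is the spot-volatility exponent $\alpha/(4\alpha+2)$ of [11] at $\alpha=1/2$. In the nonorientable case, therefore, integration over time may bring no gain in rate.

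The main difficulty in the lower bound is the order of choices. The model is fixed first, and the sign rule may then be any Borel function. We hide independent random labels at all locations and all scales of one volatility process. Moment matching, a device from nonsmooth functional estimation [12], makes the labels invisible in the data. A Littlewood–Paley argument shows that they still move $S(g)$ unless $g$ has a continuous version.

The difficulty in the upper bound is that an orientable eigenspace need not have a continuous basis. We confine the discontinuities to a set of codimension two, which the volatility path almost surely misses.

Section 2 gives the setting, Section 3 the estimators, Section 4 the results and Section 5 their consequences for PCA. Section 6 concludes. Proofs are in the appendices.

## 2. Setting

### 2.1 Signal, noise and sampling

We observe $Y_i=X_{i/n}+\varepsilon_i$ for $0\le i\le n$, where
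$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad c_t=\sigma_t\sigma_t^{\mathsf T}.$$
The volatility $c$ is an Itô semimartingale, and the jump process $J$ has finite variation. Given the signal, the noise variables are centered and independent, with covariance process $\gamma$. Leverage and volatility jumps are allowed.

A model is *admissible* if it satisfies Assumptions A-$\nu$ and A-$\gamma$ of [1], recalled in Appendix A. It is *$D$-valued* if almost surely $c_t\in D$ for all $t\in[0,1]$.

### 2.2 Eigenspaces and conventions

Order eigenvalues decreasingly and fix a set $I$ of $m$ consecutive indices, with $1\le m<d$. Let $U_I$ be the open set of positive definite matrices whose eigenvalues with index in $I$ differ from all their other eigenvalues. The spectral projection $\Pi(A)$ for these indices is smooth on $U_I$. Fix a nonempty open set $D\subset U_I$.

**Definition 1.** A *convention* is a Borel map $\Lambda:D\to\mathbb R^{d\times m}$ with $\Lambda^{\mathsf T}\Lambda=\mathrm{Id}$ and $\Lambda\Lambda^{\mathsf T}=\Pi$. The eigenspace is *orientable over $D$* if the ranges of $\Pi(A)$ can be oriented continuously in $A\in D$.

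For $m=1$, a convention is a sign rule and $S(\Lambda)$ is the integrated eigenvector of [1, 3]. Larger $m$ covers repeated eigenvalues and rotated bases of principal subspaces.

### 2.3 Notations

$K$ denotes a finite constant that may change from line to line. Matrix norms are Frobenius norms, and $x^{\otimes2}=xx^{\mathsf T}$. We write $\mathcal{MN}(0,V)$ for a centered mixed Gaussian law. Matrices are read as vectors in limit theorems.

## 3. Methodology

### 3.1 Two conventions

Choose reference vectors $a=(a_1,\dots,a_m)\in\mathbb R^{d\times m}$. Let $D_a$ be the open set of $A\in D$ for which $\Pi(A)a_1,\dots,\Pi(A)a_{m-1}$ are linearly independent. For $m=1$, $D_a=D$.

On $D_a$, Gram–Schmidt orthonormalization gives smooth vectors $q_1,\dots,q_{m-1}$. The last basis vector $q_m$ is determined up to sign by the smooth projection
$$q_m^{\otimes2}=\Pi-\sum_{i<m}q_i^{\otimes2}.$$

- The *reference convention* $\Lambda^a$ requires $a_m^{\mathsf T}q_m>0$.
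- Given an orientation, the *oriented convention* $\Lambda^{a,+}$ requires $(q_1,\dots,q_m)$ to be positively oriented.

Where these prescriptions do not apply, use any fixed convention. Set both maps to zero outside $D$.

### 3.2 Estimator for the reference convention

We use pre-averaging [13] on disjoint blocks. Put
$$l=\lceil n^{1/2}\rceil,\qquad k=\lceil n^{1/4}\rceil,\qquad h=\frac{2lk}{n},\qquad \psi_n=\frac{2l^2+1}{3ln},$$
$$\bar Y_i=\frac1l\sum_{r=1}^l(Y_{2li+l+r}-Y_{2li+r}),\qquad \widehat Y_i=\frac1{2l^2}\sum_{r=2}^{2l}(Y_{2li+r}-Y_{2li+r-1})^{\otimes2}.$$
Define
$$\widehat c_j=\frac1{k\psi_n}\sum_{i=jk}^{(j+1)k-1}\big(\bar Y_i^{\otimes2}-\widehat Y_i\big),\qquad T_n^a=h\sum_{j=0}^{\lfloor1/h\rfloor-1}\Lambda^a(\widehat c_j). \tag{3.1}$$
This estimator needs neither jump truncation nor a correction for nonlinearity.

### 3.3 Estimator for the oriented convention

Let $\widehat S_n(g)$ be the bias-corrected estimator of [1, Definition 1], with the tuning prescribed there. Its pre-averaging window has order $n^{1/2}$, its spot window order $n^\kappa$, and its threshold order $n^{-\rho}$, where
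$$\tfrac23\vee\tfrac{2+\nu}4<\kappa<\tfrac34,\qquad \tfrac14+\tfrac{1-\kappa}{2-\nu}\le\rho<\tfrac12.$$

Choose smooth functions $0\le\chi_j\le1$ with compact support in $D_a$, such that $\chi_j=1$ on any given compact subset of $D_a$ for all large $j$. Let $\hat\jmath$ be the first $j\le n$ with $|\widehat S_n(\chi_j)-1|\le n^{-1/8}$, or $n$ if there is none. Define
$$T_n^{a,+}=\widehat S_n(\chi_{\hat\jmath}\,\Lambda^{a,+}). \tag{3.2}$$

## 4. Asymptotics and Inference

### 4.1 Elements

We use the following case of [1, Theorem 1]. In an admissible model, for smooth compactly supported $g$,
$$n^{1/4}\big(\widehat S_n(g)-S(g)\big)\longrightarrow\mathcal{MN}(0,V(g))\quad\text{stably in law}. \tag{4.1}$$
Here
$$V(g)=\int_0^1\sum_{i,j,i',j'}\partial_{ij}g(c_t)\,\partial_{i'j'}g(c_t)^{\mathsf T}\,\Xi(c_t,\gamma_t)^{ij,i'j'}\,dt,$$
and $\Xi$ is the explicit quadratic tensor of [1, Section 4.1]. This result enters only through Theorem 2(b).

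### 4.2 Fast estimation forces continuity

**Theorem 1.** *Let $C$ be a smooth $2\pi$-periodic curve of positive definite matrices, and let $p\in(0,1)$. There is an admissible model with the following properties.*

1. *$c_t=C(\theta_t)$, where $\theta$ is a continuous martingale and $d\langle\theta\rangle_t/dt$ is continuous and lies between two positive constants.*
2. *$X_t=\int_0^tc_s^{1/2}dW_s$, the noise is i.i.d. standard Gaussian, and $\theta$, $W$ and the noise are independent.*
3. *Let $g$ be any bounded real Borel function such that $g\circ C$ is not Lebesgue-almost everywhere equal to a continuous function. Then, for every $r>1/8$,*
$$\liminf_{n\to\infty}\ \sup_T\ \mathbb P\big(|T(Y_0,\dots,Y_n)-S(g)|\le n^{-r}\big)\le p, \tag{4.2}$$
*where the supremum is over all estimators.*

*If $g\circ C$ has unequal one-sided limits at some point, (4.2) holds with $\limsup$. If $X$ is observed without noise, both conclusions hold for every $r>1/4$.*

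The model does not depend on $g$, $r$ or $n$, and the estimator may use its law. For a general $g$, the subsequence in (4.2) may depend on $g$. A subsequence is enough to exclude an $O_p(n^{-r})$ error for every $r>1/8$.

### 4.3 Attainable rates

**Theorem 2.** *Consider an admissible $D$-valued model. For Lebesgue-almost every $a\in\mathbb R^{d\times m}$ the following hold.*

*(a) $T_n^a-S(\Lambda^a)=O_p(n^{-1/8})$.*

*(b) If the eigenspace is orientable over $D$, then*
$$n^{1/4}\big(T_n^{a,+}-S(\Lambda^{a,+})\big)\longrightarrow\mathcal{MN}\big(0,V(\Lambda^{a,+})\big)\quad\text{stably in law}.$$

The exceptional set of $a$ depends on the model. One independent Gaussian draw avoids it almost surely.

Call an exponent $r$ *attainable on $D$* if every admissible $D$-valued model has a convention $\Lambda$ and estimators $T_n$ with $T_n-S(\Lambda)=O_p(n^{-r})$. Both may be chosen with knowledge of the law.

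**Theorem 3.** *The largest exponent attainable on $D$ is $1/4$ if the eigenspace is orientable over $D$, and $1/8$ otherwise.*

## 5. Applications

### 5.1 PCA with a simple eigenvalue

Take a matrix with distinct eigenvalues. Choose unit eigenvectors $e$ and $e'$ whose indices are inside and outside $I$ respectively. Rotate their plane through an angle from $0$ to $\pi$. The matrix returns to itself, $e$ becomes $-e$, and the other eigenvectors indexed by $I$ stay fixed. This loop reverses orientation, so the eigenspace is never orientable over all of $U_I$.

Theorem 1 on this loop, applied as in Appendix E, gives the following.

**Corollary 1.** *For every $d\ge2$ and every eigenvalue index, there is an admissible model with constant distinct eigenvalues, no jumps and no leverage, in which no Borel sign rule allows the integrated eigenvector to be estimated with error $O_p(n^{-r})$ for any $r>1/8$.*

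Hence Proposition 4 of [1] cannot hold as stated for $1/10<\delta<1/4$, whichever Borel function of the matrix specifies the sign. Its derivation applies a theorem for smooth functionals. That step needs the additional hypothesis that the signed eigenvector is smooth on the region visited by $c$. Without noise, Theorem 1 likewise rules out a root-$n$ result based on simplicity alone.

### 5.2 More examples

**Example 1 (positively correlated assets).** Let $D$ consist of the matrices in $U_I$ with positive entries. For $I=\{1\}$, the Perron–Frobenius theorem supplies a continuous positive eigenvector. The market component therefore has exponent $1/4$.

Now let $d\ge3$, and suppose $\{2,\dots,d\}$ meets both $I$ and its complement. Take a matrix with distinct eigenvalues, leading eigenvector $(1,\dots,1)/\sqrt d$, and $\lambda_1>d\lambda_2$. Perform the rotation of Section 5.1 with two non-leading eigenvectors. Every entry stays at least $\lambda_1/d-\lambda_2>0$, so the loop lies in $D$. Thus each single component after the first has exponent $1/8$. So does the span of the first $m$ components when $2\le m<d$.

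**Example 2 (an obstruction that costs nothing).** For a unit vector $x\in\mathbb R^3\subset\mathbb R^4$, let
$$A(x)=2\,\mathrm{Id}+xe_4^{\mathsf T}+e_4x^{\mathsf T}.$$
Its eigenvalues are $3,2,2,1$, and the middle eigenspace is the tangent plane to the sphere at $x$. Let $I=\{2,3\}$ and let $D$ be a small neighborhood of these matrices. By the hairy ball theorem, this eigenspace has no continuous unit vector.

The first and last eigenvectors have nonzero fourth coordinates on $D$. They can therefore be signed continuously, which orients the middle plane. Theorem 2(b) gives a CLT at rate $n^{-1/4}$, although every convention is discontinuous.

**Remark 1.** The lower bound concerns targets of the form (1.1) with a fixed $g$. It does not cover signs that depend on time, on $n$, or on the past of the path. It also leaves the smooth, sign-free target $S(\Pi)$ unaffected. Particular models on a nonorientable state space may allow faster rates.

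## 6. Conclusion

A spectral gap makes an eigenspace smooth, but it does not determine how accurately a basis of that space can be integrated. Under the assumptions of [1], the guaranteed rate improves to $n^{-1/4}$ exactly when the eigenspace can be oriented over the state space. Otherwise the best guaranteed exponent is $1/8$, and a plain plug-in estimator attains it.

## Appendix A. Assumptions

The signal is defined on a filtered space with σ-field $\mathcal F^{(0)}$ and filtration $(\mathcal F_t^{(0)})$. This space carries a Brownian motion $W$ of dimension at least $d$ and a Poisson measure $\mathfrak p$ with compensator $dt\,\lambda(dx)$. The price jumps are $J_t=\int_0^t\!\int\delta(s,x)\,\mathfrak p(ds,dx)$.

The process $c$ is an Itô semimartingale driven by $W$ and $\mathfrak p$. It has càdlàg drift $\tilde b$, càdlàg diffusion coefficient $\tilde\sigma$ and jump coefficient $\tilde\delta$. The price drift is càdlàg and satisfies $\mathbb E(\sup_{u\le s}\|b_{t+u}-b_t\|\mid\mathcal F_t^{(0)})\le K\sqrt s$.

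Up to each time in a localizing sequence, $b,\sigma,\tilde b,\tilde\sigma$ are bounded, $c$ stays in a compact convex set, and
$$\|\delta(t,x)\|^\nu\wedge1\le\Gamma(x),\qquad\|\tilde\delta(t,x)\|^2\wedge1\le\Gamma(x).$$
Here $\nu\in[0,1)$, and $\Gamma$ is bounded and $\lambda$-integrable.

Given $\mathcal F^{(0)}$, the noise variables are independent and centered, with locally bounded eighth moments. Their covariance $\gamma$ is an adapted Itô semimartingale with coefficient bounds of the same type as those of $c$.

## Appendix B. Theoretical preliminaries for proofs

**I.** By localization [14, Section 4.4.1], we may assume in moment estimates that the bounds of Appendix A hold throughout $[0,1]$ and that $\|\tilde\delta\|^2\le\Gamma$. In Lemma 5 we may also assume $\nu>0$, by increasing $\nu$.

**II.** In a $D$-valued model, the closure $\mathcal R$ of $\{c_t:t\le1\}$ is almost surely a compact subset of $D$. Otherwise the times $\inf\{t:\operatorname{dist}(c_t,D^c)<1/i\}$ would increase to a limit at most $1$. By quasi-left-continuity, $c$ would lie outside $D$ at that limit.

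**III.** We use three classical facts.

- (Erdős [15].) Let $\omega_i$ be independent uniform signs. If at least $k$ of the real numbers $x_i$ satisfy $|x_i|\ge\beta/2$, then $\sum_i\omega_ix_i$ lies in a given open interval of length $\beta$ with probability at most $k^{-1/2}$.
- (Lévy; see [16, Chapter 4].) The range of a Brownian motion on $[0,1]$ almost surely has two-dimensional Hausdorff measure zero.
- (Hardy–Littlewood.) For a finite measure $\mu$ on $\mathbb R$, $\sup_{\rho>0}\mu([x-\rho,x+\rho])/\rho$ is finite for almost every $x$.

**IV.** We need a bound on Gaussian likelihoods. Let $C$ be as in Theorem 1. Put $N=\sqrt n$ under standard Gaussian noise and $N=n$ without noise. For an interval $w=[u,u+h]$, define the local data
$$\mathbf Y_w=\big((Y_i-X_u)_{u<i/n<u+h},\ X_{u+h}-X_u\big).$$
Fix $x\in\mathbb R$ and a continuous function $\vartheta$ on $w$. Let $p_z$ be the density of $\mathbf Y_w$ when $dX_t=C(x+z\vartheta_t)^{1/2}dW_t$.

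**Lemma 1.** *For every integer $R\ge1$, uniformly in $x$, $z$, $w$ and $n$,*
$$\int|\partial_z^Rp_z|\le K_R\big(\|\vartheta\|_\infty\sqrt{1+hN}\big)^R.$$

*Proof.* Let $(t_i)$ be the times appearing in $\mathbf Y_w$. For a path $E$ of symmetric matrices, let $H[E]$ be the block matrix with blocks $\int_u^{t_i\wedge t_{i'}}E_t\,dt$. This map is linear and preserves the positive semidefinite order. Write $H=H[\mathrm{Id}]$.

The covariance of $\mathbf Y_w$ is $\Sigma_z=H[C(x+z\vartheta)]+H_0$. Here $H_0$ is the identity on the noisy coordinates and zero elsewhere. In particular, $\Sigma_z\succeq(H+H_0)/K$.

We first show that
$$\operatorname{tr}\big((H+H_0)^{-1}H\big)\le2d(1+hN). \tag{B.1}$$
Without noise the left side is the dimension of $\mathbf Y_w$, and the bound is immediate.

With noise, cut $w$ into $k=\lceil h\sqrt n\rceil$ equal pieces. Decompose Brownian motion into its linear interpolation and independent bridges. This gives $H=H_1+H_2$, with $\operatorname{rank}H_1\le dk$ and $\operatorname{tr}H_2\le d(nh+1)h/k$. Since $H_1\preceq H+H_0$, its contribution to the trace is at most $dk$.

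The matrix $H_2$ is supported on the noisy coordinates. The corresponding block of $(H+H_0)^{-1}$ is the inverse of a Schur complement that dominates the identity. So $H_2$ contributes at most $\operatorname{tr}H_2$, and (B.1) follows.

The $r$th derivative $\Sigma_z^{(r)}$ lies between $\pm K_r\|\vartheta\|_\infty^rH$. If $-B\preceq A\preceq B$, then $\|A\|\le\|B\|$, because $\operatorname{tr}((B-A)(B+A))\ge0$. The eigenvalues of $\Sigma_z^{-1/2}H\Sigma_z^{-1/2}$ are bounded, and by (B.1) their sum is at most $K(1+hN)$. Therefore
$$\big\|\Sigma_z^{-1/2}\Sigma_z^{(r)}\Sigma_z^{-1/2}\big\|\le K_r\|\vartheta\|_\infty^r\sqrt{1+hN}. \tag{B.2}$$

Fix $z_0$. Let $y=\Sigma_{z_0}^{-1/2}\mathbf Y_w$ and $E(z)=\Sigma_{z_0}^{-1/2}\Sigma_z\Sigma_{z_0}^{-1/2}-\mathrm{Id}$. Near $z_0$,
$$\log\frac{p_z}{p_{z_0}}=\frac12\sum_{i\ge1}(-1)^{i+1}\Big(y^{\mathsf T}E^iy-\frac{\operatorname{tr}E^i}i\Big).$$
Its $r$th derivative at $z_0$ is a finite linear combination of terms
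$$(y^{\mathsf T}Fy-\operatorname{tr}F)+(1-1/i)\operatorname{tr}F,\qquad F=E^{(r_1)}\cdots E^{(r_i)},$$
where $r_1,\dots,r_i\ge1$ sum to $r$.

Under $p_{z_0}$ the first part has $L^q$ norm at most $K_q\|F\|$. The second vanishes for $i=1$, and for $i\ge2$ it is bounded by the product of the norms of the factors. By (B.2), the $r$th derivative of $\log p_z$ has $L^q$ norm at most $K_{q,r}(\|\vartheta\|_\infty\sqrt{1+hN})^r$. Faà di Bruno's formula and Hölder's inequality finish the proof. ∎

## Appendix C. Derivation for Theorem 1

### C.1 The model

**Windows.** For $j\ge20$ put $h_j=4^{-j}$. The candidates of level $j$ are the intervals
$$[ij^2h_j,\ ij^2h_j+h_j],\qquad 0\le i<\lfloor4^j/j^2\rfloor.$$
Let $\mathcal W_j$ consist of those not contained in a candidate of lower level. Call them *windows*. Any two candidates are nested or have disjoint interiors, so all windows have disjoint interiors.

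The number of candidates discarded at level $j$ is at most
$$\sum_{20\le i<j}\frac{4^i}{i^2}\Big(\frac{4^{j-i}}{j^2}+1\Big)\le\Big(\frac1{19}+0.39\Big)\frac{4^j}{j^2}.$$
Hence
$$\frac{4^j}{2j^2}\le|\mathcal W_j|\le\frac{4^j}{j^2}. \tag{C.1}$$

**Labels.** Set
$$M_j=\lfloor\sqrt j\rfloor,\qquad\alpha_j=j^{-2M_j}=2^{-o(j)},\qquad Q_j=j\,2^j\alpha_j^{-3}.$$
At level $j$, divide the circle $\mathbb R/2\pi\mathbb Z$ into $Q_j$ equal cells. Give each cell $\ell$ an independent uniform sign $\omega_{j,\ell}$, its *label*.

**Mixing laws.** Write $M=M_j$. Let $\mu_j^\pm$ put mass $2^{-M}\binom Mi(1\pm(-1)^i)$ at $i/M$, for $0\le i\le M$. These two probability measures agree on polynomials of degree less than $M$. Moreover,
$$\int e^{-yv}(\mu_j^+-\mu_j^-)(dv)=2^{1-M}(1-e^{-y/M})^M. \tag{C.2}$$

**The process.** Put $L=168/p$. Take $\theta_0$ uniform on $[0,2\pi)$ and a Brownian motion $B$, independent of each other and of the labels.

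For $w=[u,u+h_j]\in\mathcal W_j$, find the level-$j$ cell containing $\theta_0+LB_u$. Draw $V_w$ from $\mu_j^+$ or $\mu_j^-$ according to the label of that cell, using an independent uniform variable attached to $w$. Define
$$\tau'(t)=1+\frac{V_w}j\sin\frac{2\pi(t-u)}{h_j}\quad\text{for }t\in w,$$
and $\tau'(t)=1$ outside all windows. Finally set
$$\tau(t)=\int_0^t\tau'(s)\,ds,\qquad\theta_t=\theta_0+LB_{\tau(t)}.$$

The perturbations have disjoint interiors and amplitudes tending to zero. So $\tau'$ is continuous, with values in $[0.95,1.05]$. The clock $\tau$ maps each window onto itself and is the identity outside the window interiors. In particular, $\theta=\theta_0+LB$ at all window endpoints.

Within a window of level $j$, for $0\le s\le1$,
$$\tau(u+h_js)=u+h_j\tau_{V_w}(s),\qquad\tau_v(s)=s+\frac{v\Psi(s)}j,\qquad\Psi(s)=\frac{1-\cos2\pi s}{2\pi}.$$

Put $\theta_0$, the labels and the uniform variables in the initial σ-field of the filtration of $B$. For $t\in w$, $\tau(t)$ is known at time $u$ and is at least $u$, so it is a stopping time. Thus $\theta$ is a continuous martingale in the time-changed filtration, with bracket $L^2\tau$.

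Define $X$ and the noise as in the theorem. By Itô's formula, $c=C(\theta)$ has bounded continuous coefficients. The model is admissible and has properties 1 and 2.

### C.2 The labels are invisible

Fix $\eta\in(0,1/2)$ and define $j=j(n)$ by
$$4^j\le N^{1/2+\eta}<4^{j+1}. \tag{C.3}$$
Every large integer is a value of $j(n)$. In the rest of this appendix $h=h_j$.

For $w\in\mathcal W_j$, let $p_w^\pm$ be the conditional density of $\mathbf Y_w$ given $\theta_u$, $\theta_{u+h}$ and the value $\pm$ of the relevant label. Put
$$\epsilon_n=\sup_{w,x}\ \mathbb E\Big(\int|p_w^+-p_w^-|\ \Big|\ \theta_u=x\Big).$$

**Lemma 2.** *$\epsilon_n$ tends to zero faster than every power of $N$.*

*Proof.* Fix $R$ and take $n$ so large that $M_j\ge R$. Let $\vartheta=\theta-x$ on $w$. Expand the density $p_z$ of Lemma 1 about $z=0$ through order $R-1$, and evaluate at $z=1$.

At a fixed data value, the term of order $r$ is a linear combination of products of integrals $\int_u^{t_i}\vartheta_t^{r_i}dt$ of total degree $r$. Its coefficients do not depend on $\vartheta$.

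Given $V_w=v$ and $\vartheta_{u+h}=y$, the process $s\mapsto\vartheta_{u+hs}$ is Gaussian. Its mean is $y\tau_v(s)$, and its covariance is $L^2h\,\tau_v(s)(1-\tau_v(s'))$ for $s\le s'$. By Wick's formula, its moments of order $r$ are polynomials in $v$ of degree at most $r$.

Given the label, $V_w$ is independent of $y$. Since $\mu_j^+$ and $\mu_j^-$ agree on these polynomials, every term of the expansion cancels in $p_w^+-p_w^-$.

Only the remainders survive. Since $\mathbb E\|\vartheta\|_\infty^R\le K_Rh^{R/2}$, Lemma 1 gives
$$\epsilon_n\le K_R\big(h(1+hN)\big)^{R/2}\le K_RN^{-\eta R}.$$
The integer $R$ was arbitrary. ∎

### C.3 The labels move the target

Let $f=g\circ C$. We may assume $|f|\le1$, since constant factors can be absorbed by slightly decreasing $r$. With $Z$ standard normal, define
$$G_jf(x)=\int_0^1\!\!\int\mathbb Ef\big(x+L2^{-j}\sqrt{\tau_v(s)}\,Z\big)\,(\mu_j^+-\mu_j^-)(dv)\,ds.$$
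Then $hG_jf(x)$ is the change in the mean of $\int_wf(\theta_t)dt$ caused by switching the label, given $\theta_u=x$.

**Lemma 3.** *Suppose $f$ has no continuous version. For infinitely many $j$ there are $\lfloor j/20\rfloor$ cells of level $j$ on which $G_jf$ has constant sign and $|G_jf|\ge\alpha_j^3$. If $f$ has unequal one-sided limits somewhere, this holds for all large $j$.*

*Proof.* By (C.2), $G_j$ multiplies $e^{ikx}$ by $\widehat G_j(L2^{-j}k)$, where
$$\widehat G_j(\xi)=2^{1-M}\int_0^1e^{-\xi^2s/2}\Big(1-e^{-\xi^2\Psi(s)/(2jM)}\Big)^Mds.$$
Suppose $1/2\le|\xi|\le2$. Restricting the integral to $[1/4,3/4]$, where $\Psi\ge1/(2\pi)$, gives
$$\widehat G_j(\xi)\ge e^{-2}(64\pi jM)^{-M}\ge\alpha_j$$
for large $j$. Differentiating the mixture of the functions $e^{-\xi^2\tau_v(s)/2}$ gives $|\widehat G_j'(\xi)|\le4$.

Take a smooth even function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\phi(\xi)=\chi(\xi)-\chi(2\xi)$. Let $P_j$ be the operator with multiplier $\phi(L2^{-j}k)$.

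The function $\phi/\widehat G_j$ and its derivative have $L^2$ norms at most $K\alpha_j^{-2}$. By Cauchy–Schwarz and Plancherel, its inverse Fourier transform has $L^1$ norm at most $K\alpha_j^{-2}$. Consequently
$$\|P_jf\|_\infty\le K\alpha_j^{-2}\|G_jf\|_\infty. \tag{C.4}$$

Suppose $\|G_jf\|_\infty<2\alpha_j^3$ for all large $j$. Then $\sum_j\|P_jf\|_\infty<\infty$. The trigonometric polynomials with coefficients $\chi(L2^{-j}k)\hat f(k)$ have successive differences $P_jf$, so they converge uniformly. They also converge to $f$ in $L^2$. This contradicts the hypothesis. Hence $\|G_jf\|_\infty\ge2\alpha_j^3$ infinitely often.

Suppose next that $f$ has unequal one-sided limits at $x_0$. Let $\check\phi$ be the inverse Fourier transform of $\phi$, which has integral zero. Dominated convergence gives
$$P_jf(x_0+L2^{-j}y)\longrightarrow\big(f(x_0+)-f(x_0-)\big)\int_{-\infty}^y\check\phi.$$
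The limit is nonzero for some $y$. By (C.4), $\|G_jf\|_\infty\ge2\alpha_j^3$ for all large $j$.

Finally, $x\mapsto\mathbb Ef(x+yZ)$ is $1/y$-Lipschitz for $y>0$, and $\tau_v(s)\ge s/2$. So $G_jf$ is $(6\cdot2^j/L)$-Lipschitz. Around a point where $|G_jf|\ge2\alpha_j^3$, it keeps its sign and has modulus at least $\alpha_j^3$ on an interval of length $L2^{-j}\alpha_j^3/3$. For large $j$ this interval contains at least $j/(6\pi)-2\ge j/20$ cells. ∎

### C.4 No estimator can locate the target

Let $n\to\infty$ through values for which $j(n)$ is as in Lemma 3, and let $\mathcal L$ be the resulting set of cells.

**Step 1: additional information.** Let $O$ be $[0,1]$ with the interiors of the level-$j$ windows removed. Let $\mathcal O$ be the σ-field generated by $\theta$ on $O$, the increments of $X$ within each component of $O$, and the noise at times in $O$. Set
$$\mathcal G=\mathcal O\vee\sigma(\mathbf Y_w:w\in\mathcal W_j),\qquad A_w=\int_wf(\theta_t)\,dt.$$
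The observations are $\mathcal G$-measurable, and $S(g)-\sum_wA_w$ is $\mathcal O$-measurable.

Windows of all other levels lie in $O$. Thus $\mathcal O$ is independent of the level-$j$ labels and of the Brownian bridges of $B$ on the level-$j$ windows. Given $\mathcal O$ and these labels, the pairs $(\mathbf Y_w,A_w)$ are independent. The law of each pair depends only on $\theta_u$, $\theta_{u+h}$ and the label of the cell containing $\theta_u$.

**Step 2: decoupling.** Define a law $\widetilde{\mathbb P}$ as follows.

- Keep the joint law of $\mathcal O$ and the level-$j$ labels.
- Draw each $\mathbf Y_w$ from $p_w^+$, regardless of its label.
- Draw each $A_w$ from its original conditional law given the endpoints, $\mathbf Y_w$ and the actual label.

The total variation distance from $\mathbb P$ is at most $|\mathcal W_j|\epsilon_n$, which tends to zero. Under $\widetilde{\mathbb P}$ the labels are independent of $\mathcal G$. We work under $\widetilde{\mathbb P}$ from now on.

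**Step 3: visits to a cell.** Write $w\in\ell$ if $\theta_u$ lies in cell $\ell$, and let $\mathcal N_\ell$ count these windows. Since $\theta_u$ is uniform on the circle, the mean of $\mathcal N_\ell$ is
$$\bar{\mathcal N}=|\mathcal W_j|/Q_j=2^{j-o(j)}.$$

Relative to the uniform law, the transition density of $\theta_0+LB$ over time $t$ differs from $1$ by at most
$$2\sum_{k\ge1}e^{-k^2L^2t/2}\le\frac{\sqrt{2\pi}}{L\sqrt t}.$$
The left endpoints lie in a progression with spacing $j^2h$. By (C.1), $\sum_{u'\ne u}|u-u'|^{-1/2}\le8|\mathcal W_j|$ for each $u$. Therefore $\operatorname{Var}\mathcal N_\ell\le\bar{\mathcal N}+21\bar{\mathcal N}^2/L$, and
$$\widetilde{\mathbb P}(\mathcal N_\ell<\bar{\mathcal N}/2)\le84/L+o(1). \tag{C.5}$$

**Step 4: the effect of one label.** Let $\bar A_w^\pm\in[-h,h]$ be the conditional mean of $A_w$ given the endpoints, $\mathbf Y_w$ and the label $\pm$. Define
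$$s_\ell^\pm=\sum_{w\in\ell}\bar A_w^\pm,\qquad\beta_n=\tfrac14h\,\alpha_j^3\,\bar{\mathcal N}=2^{-j-o(j)}.$$
The variables $s_\ell^\pm$ are $\mathcal G$-measurable.

Order the windows chronologically. Condition on $\theta_u$ and on the endpoints and local data of earlier windows. The conditional mean of $\bar A_w^+-\bar A_w^-$ then differs from $hG_jf(\theta_u)$ by at most $h\epsilon_n$.

So $s_\ell^+-s_\ell^-$ is a predictable sum plus a martingale. The martingale has second moment at most $4h^2\bar{\mathcal N}=o(\beta_n^2)$. If $\ell\in\mathcal L$ and $\mathcal N_\ell\ge\bar{\mathcal N}/2$, the predictable sum has modulus at least $3\beta_n/2$ for large $n$, by Lemmas 2 and 3.

Call $\ell\in\mathcal L$ *good* if $|s_\ell^+-s_\ell^-|\ge\beta_n$. By (C.5), a cell fails to be good with probability at most $84/L+o(1)$, uniformly in $\ell$. By Markov's inequality, fewer than half the cells of $\mathcal L$ are good with probability at most $168/L+o(1)=p+o(1)$.

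**Step 5: anti-concentration.** Enlarge $\mathcal G$ to $\mathcal G'$ by revealing $A_w$ for every window that starts outside the cells of $\mathcal L$. Given $\mathcal G'$, the labels in $\mathcal L$ are still independent uniform signs. Write
$$S(g)=S_0+\sum_{\ell\in\mathcal L}\omega_{j,\ell}\,\frac{s_\ell^+-s_\ell^-}2+\mathcal E_n,$$
where $S_0$ is $\mathcal G'$-measurable and $\mathcal E_n$ is the sum of the remaining $A_w$, each centered at its conditional mean.

By conditional independence, $\mathcal E_n$ has second moment at most $h^2|\mathcal L|\bar{\mathcal N}=o(\beta_n^2)$. Every estimator $T$ is $\mathcal G'$-measurable. Erdős's inequality, applied conditionally on $\mathcal G'$, gives
$$\sup_T\mathbb P\big(|T-S(g)|\le\beta_n/4\big)\le p+(|\mathcal L|/2)^{-1/2}+o(1)=p+o(1).$$

By (C.3), $\beta_n=N^{-1/4-\eta/2-o(1)}$. If $N=\sqrt n$ and $r>1/8$, or if $N=n$ and $r>1/4$, we can choose $\eta$ so that $n^{-r}=o(\beta_n)$. This proves (4.2). When $f$ has unequal one-sided limits, Lemma 3 allows all large $n$. ∎

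## Appendix D. Derivation for Theorem 2

### D.1 Generic reference vectors

**Lemma 4.** *For almost every $a$, we have $\mathcal R\subset D_a$ almost surely, and there is $K_a<\infty$ such that*
$$\int_0^1\mathbb P\big(|a_m^{\mathsf T}q_m(c_t)|\le\rho\big)\,dt\le K_a\rho\qquad\text{for all }\rho>0. \tag{D.1}$$

*Proof.* **Step 1: the path is thin.** Let $\mathcal H(E)$ be the infimum of $\sum_i(\operatorname{diam}E_i)^2$ over countable covers of $E$. We show that $\mathcal H(\mathcal R)=0$ almost surely. We may localize.

For $\rho>0$, let $\Phi(\rho)$ be the infimum of $\sum_i(\operatorname{diam}E_i+\rho)^2$ over finite covers of the Brownian range $W[0,1]$. By Lévy's theorem and compactness, $\Phi(\rho)\to0$ as $\rho\to0$. Also $\Phi(\rho)\le(\operatorname{diam}W[0,1]+\rho)^2$. Hence $\mathbb E\Phi(\rho)\to0$.

Given $\epsilon>0$, obtain $c^\epsilon$ from $c$ by removing the finitely many jumps whose marks satisfy $\Gamma(x)>\epsilon$. Put $o_\epsilon=\int_{\{\Gamma\le\epsilon\}}\Gamma\,d\lambda$, which tends to zero with $\epsilon$. Divide $[0,1]$ into equal blocks of length $\Delta$, and let
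$$e_i=\sup_{t\in[i\Delta,(i+1)\Delta]}\big\|c_t^\epsilon-c_{i\Delta}^\epsilon-\tilde\sigma_{i\Delta}(W_t-W_{i\Delta})\big\|,\qquad s_\Delta=\sum_i\mathbb Ee_i^2.$$
The drift of $c^\epsilon$ is bounded, and $\tilde\sigma$ is bounded and càdlàg. Doob's inequality and dominated convergence give $\limsup_{\Delta\to0}s_\Delta\le Ko_\epsilon$.

Let $\Phi_i$ be the copy of $\Phi$ for the rescaled Brownian motion on block $i$. The closed range of $c^\epsilon$ on that block has $\mathcal H$-content at most $K\Delta\Phi_i(e_i/\sqrt\Delta)$. Split according to whether $e_i\le\rho\sqrt\Delta$. On the complementary event use the diameter bound for $\Phi_i$, Cauchy–Schwarz and Markov's inequality. This yields
$$\mathbb E\sum_i\Delta\,\Phi_i(e_i/\sqrt\Delta)\le\mathbb E\Phi(\rho)+2s_\Delta+K\sqrt{s_\Delta}/\rho.$$

On a block without a removed jump, the range of $c$ is a translate of that of $c^\epsilon$. The finitely many other blocks contribute a vanishing amount as $\Delta\to0$, because $c^\epsilon$ is continuous at the removed jump times. Fatou's lemma gives
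$$\mathbb E\mathcal H(\mathcal R)\le K\big(\mathbb E\Phi(\rho)+o_\epsilon+\sqrt{o_\epsilon}/\rho\big).$$
Let $\epsilon\to0$ and then $\rho\to0$.

**Step 2: the path stays in $D_a$.** For $m=1$ this is Appendix B.II. Let $m\ge2$. Fix a compact set $\mathcal R\subset D$ with $\mathcal H(\mathcal R)=0$, and draw $a$ with independent standard Gaussian entries.

Let $s(A)$ be the least singular value of $\Pi(A)(a_1,\dots,a_{m-1})$. If $s(A)\le\rho$, some column is within $\sqrt m\,\rho$ of the span of the other $m-2$ columns. That distance is distributed as the length of a two-dimensional standard Gaussian vector. Hence $s(A)\le\rho$ has probability at most $K\rho^2$.

The map $\Pi$ is Lipschitz on $\mathcal R$. Cover $\mathcal R$ by subsets $E_i\subset\mathcal R$ and choose $A_i\in E_i$. If $\|a\|\le K_0$ and $s$ vanishes somewhere in $E_i$, then $s(A_i)\le KK_0\operatorname{diam}E_i$.

So the probability that $\|a\|\le K_0$ and $\mathcal R\not\subset D_a$ is at most $KK_0^2\sum_i(\operatorname{diam}E_i)^2$. This bound can be made arbitrarily small. Letting $K_0\to\infty$ and using Fubini's theorem proves the first assertion.

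**Step 3: time spent near the sign boundary.** Fix $a_1,\dots,a_{m-1}$ for which the first assertion holds. Let $\mu$ be the expected occupation measure of the line spanned by $q_m(c_t)$. Split $\mu$ into $d$ parts, with $|q^i|\ge d^{-1/2}$ on part $i$, where superscripts denote coordinates. On that part, $|a_m^{\mathsf T}q|\le\rho$ implies
$$\Big|a_m^i+\sum_{i'\ne i}a_m^{i'}q^{i'}/q^i\Big|\le\sqrt d\,\rho.$$
Fix the coordinates $a_m^{i'}$ with $i'\ne i$, and push this part of $\mu$ forward by the negative of the sum. The Hardy–Littlewood bound gives the required estimate for almost every $a_m^i$. Fubini's theorem and summation over the $d$ parts give (D.1). ∎

### D.2 Properties of the spot estimator

Here $l$, $k$ and $h$ are as in Section 3.2, so $h\asymp1/k\asymp n^{-1/4}$ and $\psi_n\asymp1/l$.

**Lemma 5.** *After localization, for $j\ge1$, $t\in[(j-1)h,jh]$ and $0<\rho\le1$,*
$$\mathbb P\big(\|\widehat c_j-c_t\|\ge\rho\mid\mathcal F_t^{(0)}\big)\le F_n(\rho):=1\wedge K\big(h\rho^{-2}+h^{1-\nu/2}\rho^{-\nu}\big).$$
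*Moreover, $\int_0^1F_n(\rho)\,d\rho\le K\sqrt h$.*

*Proof.* All moments and probabilities are conditional on $\mathcal F_t^{(0)}$. A star indicates that $J$ has been removed from $X$.

The variables $\zeta_i=\psi_n^{-1}((\bar Y_i^*)^{\otimes2}-\widehat Y_i^*)$ have bounded second moments. They are independent given $\mathcal F^{(0)}$, because they use disjoint observations. Replacing them by their $\mathcal F^{(0)}$-conditional means therefore changes their average by $O(k^{-1/2})$ in $L^2$.

In these conditional means the noise covariances cancel, apart from two endpoint terms. Thus
$$\mathbb E(\zeta_i\mid\mathcal F^{(0)})=\psi_n^{-1}(\bar X_i^*)^{\otimes2}+O_{L^2}(1/l).$$

We have $\bar X_i^*=\int\varphi_i\,dX^*$, where $\varphi_i$ is deterministic, takes values in $[0,1]$, is supported in block $i$, and satisfies $\int\varphi_i^2=\psi_n$. The drift contributes $O_{L^2}(n^{-1/4})$ to $\psi_n^{-1}(\bar X_i^*)^{\otimes2}$. The variables
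$$\psi_n^{-1}\Big[\Big(\int\varphi_i\sigma\,dW\Big)^{\otimes2}-\int\varphi_i^2c_s\,ds\Big]$$
are martingale differences with bounded second moments. Finally, $\mathbb E\|c_s-c_t\|^2\le Kh$ for $t\le s\le t+2h$. Together these facts give
$$\mathbb E\|\widehat c_j^*-c_t\|^2\le Kh. \tag{D.2}$$

To restore the jumps, consider the nonnegative quadratic form
$$\Theta(Y)=\frac1{k\psi_n}\sum_{i=jk}^{(j+1)k-1}\big(\|\bar Y_i\|^2+\operatorname{tr}\widehat Y_i\big).$$
The preceding argument shows that $\Theta(Y^*)$ is within $O_{L^2}(\sqrt h)$ of a bounded variable. So $\mathbb P(\Theta(Y^*)>K_0)\le Kh$ for a suitable constant $K_0$.

Let $\mathcal A$ be the sum of the norms of the price jumps in $(jh,(j+1)h]$. Then $\Theta(J)\le K\mathcal A^2/h$. By Cauchy–Schwarz,
$$\|\widehat c_j-\widehat c_j^*\|\le2\sqrt{\Theta(Y^*)\Theta(J)}+\Theta(J).$$
On $\{\Theta(Y^*)\le K_0\}$, the left side can reach $\rho/2$ only if $\mathcal A\ge\rho\sqrt h/K$.

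Subadditivity of $x\mapsto x^\nu\wedge1$ gives $\mathbb P(\mathcal A\ge y)\le Khy^{-\nu}$ for $0<y\le1$. Combining this with (D.2) proves the tail bound. The bound on the integral follows from $\nu<1$. ∎

### D.3 Proof of part (a)

Take $a$ as in Lemma 4, and rescale $a_m$ to have length one. Put $z(A)=|a_m^{\mathsf T}q_m(A)|$. Let $E\subset D_a$ be compact.

The maps $q_1,\dots,q_{m-1}$ and $q_m^{\otimes2}$ are Lipschitz on a neighborhood of $E$. If $A\in E$ and $A'$ is close to $A$, one of the vectors $\pm q_m(A')$ is within $K\|A'-A\|$ of $q_m(A)$. The reference convention selects this vector whenever $K\|A'-A\|<z(A)$. Since $\Lambda^a$ is bounded, we obtain, for all $A\in E$ and all symmetric $A'$,
$$\|\Lambda^a(A')-\Lambda^a(A)\|\le K(\|A'-A\|\wedge1)+K\,\mathbf 1\{K\|A'-A\|\ge z(A)\}. \tag{D.3}$$

Up to a boundary term of order $h$,
$$T_n^a-S(\Lambda^a)=\sum_{j=1}^{\lfloor1/h\rfloor-1}\int_{(j-1)h}^{jh}\big(\Lambda^a(\widehat c_j)-\Lambda^a(c_t)\big)\,dt.$$

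Let $\Omega'$ be the event that $\mathcal R\subset E$ and a given localizing time exceeds $1$. On $\Omega'$ the original and localized observations agree. At time $t$, bound $\mathbf 1_{\Omega'}$ by the $\mathcal F_t^{(0)}$-measurable indicator that $c_t\in E$ and the localizing time exceeds $t$. Lemma 5 and (D.3) then give
$$\mathbb E\big(\|T_n^a-S(\Lambda^a)\|\mathbf 1_{\Omega'}\big)\le K\sqrt h+K\int_0^1\mathbb EF_n\big(z(c_t)/K\big)\,dt.$$

The function $F_n$ is nonincreasing. By (D.1), the last integral is at most $KK_a\int_0^1F_n\le KK_a\sqrt h$. The probability of $\Omega'$ can be made arbitrarily close to one, and $\sqrt h\asymp n^{-1/8}$. ∎

### D.4 Proof of part (b)

Locally on $D_a$ there are two smooth choices of $q_m$, and the continuous orientation selects one of them. Hence $\Lambda^{a,+}$ is smooth on $D_a$. Each $g_j=\chi_j\Lambda^{a,+}$ is therefore smooth and compactly supported.

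By Lemma 4, $j_*=\min\{j:S(\chi_j)=1\}$ is almost surely finite. For $j<j_*$ we have $S(\chi_j)<1$. Applying (4.1) to each $\chi_j$ shows that $\mathbb P(\hat\jmath=j_*)\to1$.

On $\{j_*=j\}$ we have $\chi_j(c_t)=1$ for almost every $t$. The gradient of $\chi_j$ vanishes at these points, since they are maxima. On this event, therefore,
$$S(g_j)=S(\Lambda^{a,+}),\qquad V(g_j)=V(\Lambda^{a,+}).$$
The stable convergence (4.1) for $g_j$ remains valid on $\{j_*=j\}$. Sum over $j\le j_0$ and let $j_0\to\infty$. ∎

## Appendix E. Derivation for Theorem 3

Theorem 2 shows that the stated exponents are attainable. It remains to exclude larger ones.

**The nonorientable case.** There is a closed path in $D$ along which the orientation of the eigenspace returns reversed. Since $D$ is open, it is homotopic in $D$ to a smooth $2\pi$-periodic curve $C$. Take the model of Theorem 1 for this curve, with $p=1/2$, and let $\Lambda$ be any convention.

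Suppose $\Lambda\circ C$ were almost everywhere equal to a continuous function $F$. By continuity, $F$ would be periodic and would satisfy $F^{\mathsf T}F=\mathrm{Id}$ and $FF^{\mathsf T}=\Pi\circ C$ everywhere. It would then orient the eigenspace along the loop, which is impossible.

So some entry $g$ of $\Lambda$ satisfies the hypothesis of Theorem 1. An error $O_p(n^{-r'})$ with $r'>1/8$ would contradict (4.2) for any $r\in(1/8,r')$. Applied to the loop of Section 5.1, this argument also proves Corollary 1.

**The orientable case.** We use the parametric barrier of [10], in a form that covers all conventions. Take $A_0\in D$ and eigenvectors $e,e'$ with indices inside and outside $I$. Let $C(x)$ be obtained from $A_0$ by rotating their plane through the angle $x$. For some $x_0>0$ we have $C([0,x_0])\subset D$. Moreover,
$$\|\Pi(C(x))-\Pi(C(x'))\|=\sqrt2\,|\sin(x-x')|.$$

Let $c_t\equiv C(\theta)$ with $\theta$ uniform on $[0,x_0]$, with no drift or jumps and with standard Gaussian noise. Write $\mathbb P_x$ for the law of the observations given $\theta=x$.

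Suppose that $T_n-S(\Lambda)=O_p(n^{-r})$ for some $r>1/4$. Then $T_nT_n^{\mathsf T}-\Pi(C(\theta))=O_p(n^{-r})$. Choose $r'\in(1/4,r)$, put $y_n=n^{-r'}$, and define
$$E_x=\big\{\|T_nT_n^{\mathsf T}-\Pi(C(x))\|<y_n/4\big\}.$$
Our supposition implies $\mathbb P(E_\theta)\to1$.

For large $n$, the events $E_x$ and $E_{x+y_n}$ are disjoint. Apply Lemma 1 with $w=[0,1]$, $R=1$ and $\vartheta\equiv y_n$. It bounds the total variation distance between $\mathbb P_x$ and $\mathbb P_{x+y_n}$ by $Ky_nn^{1/4}=o(1)$. Hence
$$\mathbb P_x(E_x)+\mathbb P_{x+y_n}(E_{x+y_n})\le1+o(1)$$
uniformly in $x$. Integrating over $x$ gives $\mathbb P(E_\theta)\le1/2+o(1)$, a contradiction. ∎

## References

[1] Chen, R. Y. (2024). “Sound and Fury”: Nonlinear functionals of volatility matrix in the presence of jump and noise. arXiv:2404.00606.

[2] Jacod, J., Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. *The Annals of Statistics* 41, 1462–1484.

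[3] Aït-Sahalia, Y., Xiu, D. (2019). Principal component analysis of high-frequency data. *Journal of the American Statistical Association* 114, 287–303.

[4] Chen, D., Mykland, P., Zhang, L. (2020). The five trolls under the bridge: principal component analysis with asynchronous and noisy high frequency data. *Journal of the American Statistical Association* 115, 1960–1977.

[5] Benvenuti, F., Christensen, K., Veliyev, B. (2025). Realized principal component analysis of noisy high-frequency data. Seminar presentation, WU Vienna.

[6] Herzberg, G., Longuet-Higgins, H. C. (1963). Intersection of potential energy surfaces in polyatomic molecules. *Discussions of the Faraday Society* 35, 77–82.

[7] Ellis, S. P. (2013). Singularity of data analytic operations. arXiv:1307.7624.

[8] Li, J., Todorov, V., Tauchen, G. (2013). Volatility occupation times. *The Annals of Statistics* 41, 1865–1891.

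[9] Christensen, K., Thyrsgaard, M., Veliyev, B. (2019). The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing. *Journal of Econometrics* 212, 556–583.

[10] Gloter, A., Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

[11] Munk, A., Schmidt-Hieber, J. (2010). Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.

[12] Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

[13] Jacod, J., Li, Y., Mykland, P., Podolskij, M., Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

[14] Jacod, J., Protter, P. (2012). *Discretization of Processes*. Springer.

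[15] Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51, 898–902.

[16] Mörters, P., Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.
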